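# The dither bandwidth of multivariable quasi-convex Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one variable, extremum seeking minimises strictly quasi-convex costs with a single sinusoid, even when the cost has saddle points. This paper determines the bandwidth that the same property requires in $n\ge3$ variables. We consider periodic, zero-mean, isotropic dithers with highest harmonic $N$, demodulated by the dither itself times a non-negative weight. The costs are smooth, radially unbounded and strictly quasi-convex, with level sets of eccentricity at most $\kappa$. For dithers moving on a sphere, $N$ of order $\kappa^{2n-4}$ is necessary and sufficient for semiglobal practical convergence with gain and amplitude in $(0,1]$. For dithers of any shape with constant weight, the lower bound holds up to a power of $\log\kappa$, and the upper bound holds for even $n$. Below the lower bound, one cost with exactly one saddle point traps the scheme for all these gains and amplitudes.

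## 1 Introduction

The stability theory of Extremum Seeking (ES) rests on the local analysis of [1] and the semiglobal analysis of [2]. Both compare the average system with a gradient flow, which requires a gradient that vanishes only at the minimiser. Mimmo, Marconi and Notarstefano [3] removed this requirement in one variable. They identified the average vector field with a Fourier coefficient and showed that the basic scheme and its high-pass-filtered version cross the saddle points of a strictly quasi-convex cost. The residual error is proportional to the dither amplitude, which can be arbitrary. Scalar costs with shallow local minima are treated in [4].

In several variables a periodic dither explores only a curve, and the average system need not be a gradient flow. An example in [5] has an average system that is unstable at the minimiser for every amplitude, although the resulting limit cycle shrinks with the amplitude. A gradient structure is recovered by a circular dither in the plane [6] and, in the limit, by dithers that fill a sphere more and more densely [7]. Williams [8] recovers it exactly with non-periodic dithers and a different demodulator in each channel. To our knowledge, no earlier work bounds from below the bandwidth that quasi-convexity demands of a periodic dither.

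A related phenomenon is classical in direct search, where finitely many directions can stall at a point of non-differentiability [9]. The costs below are smooth, and the obstruction persists when the dither does visit points of lower cost.

This paper makes two contributions, both for $n\ge3$ and for zero-mean isotropic dithers.

The first is a lower bound. If a dither on the sphere has bandwidth below a constant times $\kappa^{2n-4}$, then some smooth strictly quasi-convex cost of eccentricity at most $\kappa$, with one saddle point, keeps the scheme at a fixed distance from the minimiser. Reducing the gain and the amplitude does not help. Up to logarithms, the same bound holds for the direct vector version of the scheme in [3], whatever the shape of the dither. Thus no single dither of these kinds extends [3, Corollary 1] to three or more variables.

The second is a matching design. Bandwidth of order $\kappa^{2n-4}$ suffices, and the uniformity in the amplitude found in [3] is then restored. The design uses a periodic scalar weight in the demodulator, which can be dispensed with when $n$ is even.

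Section 2 formulates the problem. Section 3 presents the lower bound and Section 4 the design. Section 5 lists what remains open. The proofs are collected in the appendices.

## 2 Problem Formulation

Throughout, $n\ge3$. The closed unit ball and the unit sphere of $\mathbb R^n$ are $\mathbb B$ and $\mathbb S$, and $\sigma$ is the uniform probability measure on $\mathbb S$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $n$.

The unknown cost $h:\mathbb R^n\to\mathbb R$ is subject to two assumptions.

**Assumption 1.** The function $h$ is $C^\infty$, radially unbounded and strictly quasi-convex. That is, $h(x)<\max\{h(x_1),h(x_2)\}$ whenever $x$ lies in the open segment between $x_1\ne x_2$.

The minimiser $x^\star$ is therefore unique.

**Assumption 2.** The level sets have *eccentricity* at most $\kappa\ge1$:
$$h(x_1)=h(x_2)\quad\Longrightarrow\quad |x_1-x^\star|\le\kappa\,|x_2-x^\star| .$$

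**Remark 1.** As in [3], a *saddle point* is a critical point other than $x^\star$. Assumption 1 allows such points. For a quadratic cost, the eccentricity is the square root of the condition number.

A *dither* is a pair $(u,w)$ of 1-periodic functions. Here $u:\mathbb R\to\mathbb R^n$ is a trigonometric polynomial with $\max|u|=1$, whose degree $N$ is the *bandwidth*. The scalar weight $w\ge0$ is continuous and has mean one. It acts only inside the controller, and its spectrum is not restricted. The basic scheme is
$$\dot x=-\gamma\,h(x+\delta u(t))\,w(t)u(t),\tag{1}$$
with gain $\gamma>0$ and amplitude $\delta>0$. Its High-Pass Filter (HPF) version is
$$\dot x=-\gamma\big(h(x+\delta u(t))-\bar y\big)w(t)u(t),\qquad \dot{\bar y}=\gamma\big(h(x+\delta u(t))-\bar y\big).\tag{2}$$

The dither is *unweighted* if $w\equiv1$, in which case (1) and (2) are the schemes of [3] with a vector dither. It is *spherical* if $|u|\equiv1$.

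Let $\mu$ be the image under $u$ of the measure $w(t)\,dt$ on $[0,1]$. We impose the usual orthogonality conditions.

**Assumption 3.** $\int v\,d\mu(v)=0$ and $\int vv^\top d\mu(v)=a_0I$ for some $a_0>0$.

For instance, equal-amplitude sinusoids with distinct positive integer frequencies and $w\equiv1$ satisfy Assumption 3. Under this assumption $u$ is non-constant, so $\mu$ has no atoms. For both (1) and (2), the average dynamics of $x$ are
$$\dot x_a=-\gamma\bar F_\delta(x_a),\qquad \bar F_\delta(x):=\int h(x+\delta v)\,v\,d\mu(v).\tag{3}$$

A dither is *$\kappa$-adequate* if it solves the semiglobal ES problem for every cost satisfying Assumptions 1–2. This means that, for each such $h$ and all $\epsilon,r_0>0$, there are $\gamma,\delta\in(0,1]$ such that every trajectory of (1) with $|x(0)-x^\star|\le r_0$ is bounded and satisfies $\limsup_{t\to\infty}|x(t)-x^\star|\le\epsilon$. The tuning may depend on $h$. We seek the least bandwidth of a $\kappa$-adequate dither.

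### 2.1 Comments on the role of saddle points

Assumption 3 gives $\bar F_\delta=a_0\delta\nabla h+o(\delta)$ uniformly on compact sets. If $h$ has no saddle point, then $h$ decreases along (3) on any given compact annulus around $x^\star$ once $\delta$ is small. In that case $n$ sinusoids suffice, whatever the value of $\kappa$. Any growth of the bandwidth with $\kappa$ is therefore caused by saddle points. We shall see that one is enough.

## 3 The Bandwidth Lower Bound

We first study the average system on the scale of the dither. For a continuous function $f$, let
$$F_f(\xi):=\int f(\xi+v)\,v\,d\mu(v).$$
For $0<\eta<1$, an *$\eta$-trap* is a pair $(f,\mathcal D)$ with the following properties.

- $f(x)=\max_{j\le J}\phi_j(\theta_j\cdot x)$, where the $\phi_j$ are continuous and non-decreasing, and the unit vectors $\theta_j$ satisfy $\theta_j\cdot e\ge\eta$ for a common unit vector $e$.
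- $\mathcal D$ is compact and convex with non-empty interior, and $\nu\cdot F_f(\xi)>0$ for every $\xi\in\partial\mathcal D$ and every outer unit normal $\nu$ at $\xi$.

Thus $f$ is quasi-convex and never increases in the direction $-e$, yet its average dynamics cannot leave $\mathcal D$.

For a unit vector $e$ and $0<\alpha<1$, define the convex cone
$$\mathcal C_\alpha(e):=\{ta:\ t\ge0,\ |a-e|\le\alpha\}.$$

**Lemma 1.** *Let Assumption 3 hold and let $\alpha:=25n^2\eta<1$. If there is no $\eta$-trap, then for every unit vector $e$ and every compact convex set $T$,*
$$\int_{T-\mathcal C_\alpha(e)}(v\cdot e-\alpha)\,d\mu(v)\le0.\tag{4}$$

Lemma 1 is proved in Appendix I. Think of $T-\mathcal C_\alpha(e)$ as the shadow cast by $T$ in the direction $-e$. By (4), mass in $T$ that lies well on the positive side of $e^\perp$ must be balanced by mass in this shadow. Applying this at successive scales forces $\mu$ to spread out.

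**Lemma 2.** *There is $\alpha_0>0$, depending only on $n$, such that if (4) holds for all $e$ and $T$ with some $\alpha\le\alpha_0$, then:*

*a) a spherical dither has $N\ge c\,\alpha^{-(2n-4)}$;*

*b) an unweighted dither has $N\ge c\,\alpha^{-(2n-4)}/(\log(1/\alpha))^C$.*

The proof, in Appendix II, explains the exponent. A tube of length $\alpha$ and width $\alpha^2$ on the sphere can carry mass only of the order of its area $\alpha^{2n-3}$. On the other hand, the dither stays in such a tube for a time of order $\alpha/N$.

A trap acts at one amplitude. The next result places copies of it at all small scales inside one smooth cost.

**Proposition 1.** *Let $(f,\mathcal D)$ be an $\eta$-trap, $\mathcal B$ a closed ball and $\varepsilon>0$. There is a cost $h$ satisfying Assumption 1, with eccentricity at most $4000/\eta$, such that:*

*a) its only critical points are the origin and $x^\star$, and $|x^\star|=1$;*

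*b) for every sufficiently small $\delta>0$ there are $p_\delta\in\mathbb R^n$, $A_\delta\in\mathbb R$ and $B_\delta>0$ with*
$$\left|\frac{h(p_\delta+\delta\xi)-A_\delta}{B_\delta}-f(\xi)\right|\le\varepsilon\qquad\forall\,\xi\in\mathcal B,\tag{5}$$
*and $p_\delta$, $A_\delta/\delta$ and $B_\delta/\delta$ tend to zero as $\delta\to0$.*

Appendix III gives the construction. Together, the three results yield the lower bound for the original, non-averaged schemes.

**Theorem 1.** *There are $c,C>0$, depending only on $n\ge3$, with the following property. Let $\kappa\ge3$ and let the dither satisfy Assumption 3. Suppose that it is*

- *spherical with $N\le c\,\kappa^{2n-4}$, or*
- *unweighted with $N\le c\,\kappa^{2n-4}/(\log\kappa)^C$.*

*Then there exist a cost $h$ satisfying Assumptions 1–2 with exactly one saddle point, and numbers $r\ge1$ and $\gamma_0>0$, such that for all $\gamma,\delta\in(0,1]$ the trajectories of (1) from a non-empty open set of initial conditions satisfy*
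$$r\le|x(t)-x^\star|\le2r\qquad\forall\,t\ge0 .$$
*The same holds for (2), for all $\gamma\in(0,\gamma_0]$ and $\delta\in(0,1]$.*

Theorem 1 is proved in Appendix IV. The cost and the distance $r$ depend on the dither but not on $\gamma$ or $\delta$. All derivatives of the cost vanish at its saddle point.

## 4 The Sphere-Filling ES Algorithm

In one variable, the sign of the average field can be read off by comparing $h(x+\delta s)$ with $h(x-\delta s)$. In $\mathbb R^n$ we compare points related by a reflection. This requires $\mu$ to be nearly rotation invariant.

Call a dither *$d$-uniform* if there are measurable maps $X:\mathbb S\to\mathbb B$ and $V:\mathbb S\to\mathbb R^n$ such that $|X(z)-z|\le d$, $|V(z)-z|\le d$, and
$$\int f(v)\,v\,d\mu(v)=\int f(X(z))\,V(z)\,d\sigma(z)\quad\text{for all continuous }f.\tag{6}$$

**Lemma 3.** *There is $c>0$ such that, if Assumptions 1–3 hold and the dither is $c\kappa^{-2}$-uniform, then for every $\delta>0$,*
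$$(x-x^\star)\cdot\bar F_\delta(x)>0\qquad\text{whenever }|x-x^\star|\ge8\kappa\delta.$$
*In particular, the ball $x^\star+8\kappa\delta\,\mathbb B$ is globally asymptotically stable for (3).*

Lemma 3 is proved in Appendix V. The required accuracy is independent of $\delta$ and of the size of $h$ and its derivatives. The dither can therefore be fixed once $\kappa$ is known.

**Lemma 4.** *For every $d\in(0,1)$ there is a $d$-uniform spherical dither satisfying Assumption 3 with $N\le Cd^{-(n-2)}$. If $n$ is even, there is also an unweighted one.*

The idea of filling the sphere with a periodic curve is that of [7]. Lemma 4 and the next theorem are proved in Appendix VI.

**Theorem 2.** *For every $\kappa\ge1$ there is a spherical dither, and for even $n$ also an unweighted one, that satisfies Assumption 3, has $N\le C\kappa^{2n-4}$, and has the following property. For every $h$ satisfying Assumptions 1–2 and all $\delta,r_0>0$, there exist $\gamma^\star,\bar t>0$ such that, for $\gamma\in(0,\gamma^\star)$, $|x(0)-x^\star|\le r_0$ and $|\bar y(0)|\le r_0$, the trajectories of (1) and (2) are bounded and*
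$$|x(t)-x^\star|\le9\kappa\delta\qquad\forall\,t\ge\bar t/\gamma .$$

Theorems 1 and 2 immediately answer the question of Section 2.

**Corollary 1.** *Let $n\ge3$ and $\kappa\ge3$, and consider dithers satisfying Assumption 3.*

*a) The least bandwidth of a $\kappa$-adequate spherical dither lies between $c\kappa^{2n-4}$ and $C\kappa^{2n-4}$.*

*b) Every $\kappa$-adequate unweighted dither has $N\ge c\kappa^{2n-4}/(\log\kappa)^C$. For even $n$, there is one with $N\le C\kappa^{2n-4}$.*

*In particular, no spherical or unweighted dither is adequate for all $\kappa$.*

## 5 Conclusions

Scalar ES crosses saddle points with a single harmonic. In $n\ge3$ variables, one saddle point raises the bandwidth needed by a zero-mean isotropic spherical dither to order $\kappa^{2n-4}$, and the high-pass filter does not remove the obstruction at small gains. The exponent is the same for unweighted dithers in even dimension.

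For unweighted dithers we have not removed the logarithmic factor, nor proved the matching upper bound in odd dimension. Non-periodic dithers and demodulators that are not parallel to the dither, such as those of [8], lie outside the scope of Theorem 1.

## Appendix I: Proof of Lemma 1

Let $Z$ be the support of $\mu$. Call a unit vector $\theta$ *regular* if $\theta\cdot v$ has a unique maximiser $p$ on $Z$. Almost every $\theta$ is regular, because the support function of $Z$ is differentiable almost everywhere. Assumption 3 gives $\theta\cdot p>0$. Put $\hat p:=p/|p|$.

For regular $\theta$, consider the *wall* $W(x):=k\,(\theta\cdot(x-p))_+$. If $\theta\cdot\xi\le\varepsilon$, then $W(\xi+v)$ vanishes for all $v\in Z$ outside the cap $\{\theta\cdot(v-p)>-\varepsilon\}$. This cap of $Z$ has positive mass and shrinks to $p$ as $\varepsilon\to0$. Its mass tends to zero because $\mu$ has no atoms. Hence, given $\Lambda>0$, we can choose $k=k(\varepsilon)$ so that, uniformly for $|\theta\cdot\xi|\le\varepsilon$,
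$$F_W(\xi)=\lambda(\theta\cdot\xi)\,\hat p+o(1),\qquad \lambda(-\varepsilon)=0,\quad\lambda(\varepsilon)=\Lambda.\tag{7}$$
Here $\lambda(s):=k|p|\int(s+\theta\cdot(v-p))_+\,d\mu$ is non-decreasing.

**Step 1: $|\hat p-\theta|\le4\eta$ for every regular $\theta$.** Suppose not, and let $e:=(\theta-\hat p)/|\theta-\hat p|$. Then $\theta\cdot e=-\hat p\cdot e>2\eta$. Let $\Pi$ be the orthogonal projection onto $p^\perp$, and set
$$\mathcal D:=\{\xi:\ |\theta\cdot\xi|\le\varepsilon,\ |\Pi\xi|\le1\}.$$
Since $\theta\cdot p>0$, a fixed ball contains $\mathcal D+\mathbb B$ for all $\varepsilon\le1$. Define
$$q(x):=-\hat p\cdot x+\tfrac\beta2|x-x_0|^2,\qquad x_0:=\frac1{2a_0}\int|v|^2v\,d\mu .$$
Fix $\beta>0$ so small that, on that ball, $\nabla q$ is non-zero and lies in the convex cone $\{a:a\cdot e\ge\eta|a|\}$. The same is then true of all subgradients of the convex function $f:=q+W$.

Assumption 3 gives $F_q(\xi)=a_0(\beta\xi-\hat p)$. With $\Lambda=2a_0$ we obtain
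$$F_f(\xi)=a_0\beta\xi+\big(\lambda(\theta\cdot\xi)-a_0\big)\hat p+o(1).$$
On the faces $\theta\cdot\xi=\pm\varepsilon$ we have $\pm\theta\cdot F_f=a_0\,\theta\cdot\hat p+o(1)$. On $|\Pi\xi|=1$ we have $\Pi\xi\cdot F_f=a_0\beta+o(1)$. Both are positive for small $\varepsilon$. They remain positive when $f$ is approximated closely enough on the ball by a maximum of finitely many supporting affine functions. This produces an $\eta$-trap, a contradiction.

**Step 2: proof of (4).** Suppose that (4) fails for $K:=T-\mathcal C_\alpha(e)$. Then $b_0:=\int_Kv\,d\mu$ satisfies $b_0\cdot e>\alpha\mu(K)\ge\alpha|b_0|$.

The closed convex set $K$ is a countable intersection of half-spaces $\{\nu_j\cdot x\le c_j\}$ with unit normals. Each $\nu_j$ has non-negative inner product with $\mathcal C_\alpha(e)$, so $\nu_j\cdot e\ge\alpha$. The functions
$$f_0(x):=\max_{j\le J}\min\{1,\,J(\nu_j\cdot x-c_j)_+\}$$
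converge pointwise to $1-\mathbf 1_K$ as $J\to\infty$. Since $\mu$ has zero mean, we can fix $J$ so that $b:=-F_{f_0}(0)$ satisfies $b\cdot e>\alpha|b|$.

The unit vectors with all coordinates at least $\alpha/(2n)$ form a connected set, and this set contains two vectors with inner product at most $\alpha$. It therefore contains a pair with inner product $b\cdot e/|b|$. Hence there is an orthonormal basis in which all coordinates of $e$ and $b/|b|$ are at least $\alpha/(2n)$. A small generic rotation gives an orthonormal basis of regular vectors $\theta_1,\dots,\theta_n$ with
$$\theta_i\cdot e\ge\frac\alpha{3n},\qquad\theta_i\cdot b\ge\frac{\alpha|b|}{3n}.$$

Let $W_i$ be the corresponding walls with $\Lambda=2|b|$, and set
$$f:=\max\{f_0,W_1,\dots,W_n\},\qquad\mathcal D:=\{\xi:\ |\theta_i\cdot\xi|\le\varepsilon\ \ \forall i\}.$$
By Step 1 the points $p_i$ are distinct, so their caps are disjoint for small $\varepsilon$. For $\xi\in\mathcal D$ and $v\in Z$, the value of $f-f_0-\sum_iW_i$ at $\xi+v$ is zero off the caps and at most one in modulus on them. Therefore
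$$F_f(\xi)=-b+\sum_i\lambda_i(\theta_i\cdot\xi)\,\hat p_i+o(1).$$
Step 1 now gives
$$\big|\theta_i\cdot F_f(\xi)-\lambda_i(\theta_i\cdot\xi)+\theta_i\cdot b\big|\le8n\eta|b|+o(1).$$
Since $8n\eta<\alpha/(3n)<1$, the quantity $\theta_i\cdot F_f$ is positive on the face $\theta_i\cdot\xi=\varepsilon$ and negative on the opposite face. Thus $(f,\mathcal D)$ is an $\eta$-trap, a contradiction. ∎

## Appendix II: Proof of Lemma 2

Let $(\tau,b_2,\dots,b_{n-1},p)$ be an orthonormal basis. A *tube of type $(\rho,m,k)$* is a box $T$ centred at $p$, with half-sides $m\alpha$ along $\tau$, $m\alpha\rho$ along each $b_i$, and $k\alpha\rho$ along $p$. Let $|T|$ be the area of its facet orthogonal to $p$. We write points as
$$v=p-s\tau-y-Dp,\qquad y\perp\tau,p.$$
Let $\omega$ be the volume of the unit ball of $\mathbb R^{n-2}$, and let $\varepsilon_0>0$ be sufficiently small in terms of $n$. The constants in Step 1 do not depend on $\varepsilon_0$.

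**Step 1: a spreading inequality.** Suppose that
$$\rho\le\varepsilon\le\varepsilon_0,\qquad1\le k\le m,\qquad\varepsilon^{-2}\le m\le\varepsilon^4\rho/\alpha.$$
We claim that
$$\frac{\mu(T)}{|T|}\le\Big(1+C\varepsilon+\frac{Ck}{\varepsilon m}\Big)\frac1{2\omega\rho^{n-1}}\int_\Omega s^{2-n}\,d\mu,\tag{8}$$
where
$$\Omega:=\{\varepsilon\rho/2\le s\le(2+C\varepsilon)\rho,\ \ |y|\le(1+C\varepsilon)\rho s,\ \ 0\le D\le3\rho^2\}.$$

Write $A\approx B$ for $A=(1+O(\varepsilon))B$. Let $\mathcal E$ be the set of unit vectors $e=e_1\tau+e'+\varrho p$ with $e'\perp\tau,p$ and
$$e_1>0,\qquad|e'|\le\rho,\qquad\varepsilon\rho\le\varrho\le\rho.$$
Its area is at least $(1-\varepsilon)\omega\rho^{n-1}$.

Fix $e\in\mathcal E$. The diameter of $T$ is $O(m\alpha)=O(\varepsilon^3\varrho)$, so $v\cdot e-\alpha\approx\varrho$ on $T$. Let
$$E_e:=(T-\mathcal C_\alpha(e))\cap\mathbb B\cap\{v\cdot e<\alpha\}.$$
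Take $v=q-ta\in E_e$, with $q\in T$, $t\ge0$ and $|a-e|\le\alpha$. The condition $v\cdot e<\alpha$ gives $t\ge(1-C\varepsilon)\varrho$. The condition $|v|\le1$ gives
$$t^2|a|^2-2t\,q\cdot a\le1-|q|^2\le2k\alpha\rho\le2\varepsilon^2\varrho^2 .$$
Since $q\cdot a\approx\varrho$, it follows that $t\le(2+C\varepsilon)\varrho$. Reading off coordinates, we find
$$s\approx t\approx|v-p|,\qquad D\approx s\varrho,\qquad|y|\le(1+C\varepsilon)\rho s,$$
and
$$\alpha-v\cdot e=t-\varrho+O(\varepsilon\varrho)\le(1+C\varepsilon)s/2 .$$
Thus $E_e\subset\Omega$, and (4) yields
$$\mu(T)\le(1+C\varepsilon)\int_{E_e}\frac{s^2}{2D}\,d\mu.\tag{9}$$

Now fix $v\in\bigcup_eE_e$. We bound the area of $\{e\in\mathcal E:v\in E_e\}$. Let $\Pi$ project orthogonally along $p-v$, and let $T^+$ be $T$ with each half-side increased by $3\alpha\rho$. From $t\,\Pi a=\Pi(q-p)$ and $t\le3\rho$ we get
$$\Pi e\in(1+C\varepsilon)\,s^{-1}\,\Pi(T^+-p).$$
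In particular $|\Pi e|=O(\varepsilon)$. Also $e\cdot(p-v)>0$, so spherical and projected areas agree up to a factor $1+O(\varepsilon)$.

The projection of a box along a unit vector has volume equal to the sum, over its axes, of the facet area times the modulus of the corresponding component of that vector. Hence
$$\operatorname{vol}_{n-1}(\Pi T^+)\le(1+C\varepsilon)\,|T|\Big(\frac Ds+\frac{Ck\rho}m\Big).$$
Since $D/s\ge\varepsilon\rho/2$, the area in question is at most
$$\Big(1+C\varepsilon+\frac{Ck}{\varepsilon m}\Big)\frac{|T|\,D}{s^{n}}.$$
Integrating (9) over $\mathcal E$ and applying Fubini's theorem proves (8).

For the remaining steps, set $W_*:=\varepsilon_0^{-10}$, $\alpha_0:=\varepsilon_0^{11}$ and $W_0:=\varepsilon_0/\alpha\ge W_*$.

**Step 2: spherical dithers.** For $W_*\le W\le W_0$, let $\Theta(W)$ be the supremum of $\mu(T)/|T|$ over tubes of type $(\alpha W,W^{1/5},1)$. Inequality (8) with $\varepsilon=\rho=\varepsilon_0$ gives $\Theta(W_0)\le C$. We show that
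$$\Theta(W)\le(1+CW^{-1/10})\,\Theta(W^{3/2})\qquad\text{if }W\ge W_*,\ W^{3/2}\le W_0.\tag{10}$$

Apply (8) with $\varepsilon=W^{-1/10}$. Its hypotheses hold because $m=\varepsilon^{-2}$ and $\rho\le W^{-1/2}$. Its first factor is $1+O(\varepsilon)$.

Let $\rho':=\alpha W^{3/2}$ and $m':=W^{3/10}$. Tile the $(s,y)$-space by boxes with half-sides $(1-\varepsilon)m'\alpha$ along $\tau$ and $(1-\varepsilon)m'\alpha\rho'$ along each $b_i$. Keep the tiles that meet the projection of $\Omega$. We have $m'\alpha=\varepsilon^7\rho$ and $m'\alpha\rho'=\varepsilon^2\rho^2$. Hence $s$ varies by a factor $1+O(\varepsilon)$ on each kept tile, and these tiles lie in
$$\Omega':=\{0<s\le(2+C\varepsilon)\rho,\ |y|\le(1+C\varepsilon)\rho s\}.$$

The part of $\Omega\cap\mathbb S$ above a kept tile lies in one tube of type $(\rho',m',1)$. To see this, let $p'\in\mathbb S$ be the point near $p$ above the centre of the tile, and rotate the basis through an angle $O(\rho)$ so that $p$ goes to $p'$. The points concerned satisfy $|v-p'|=O(m'\alpha)$. The rotation changes the tangential coordinates of $v-p'$ by $O(\rho m'\alpha)=O(\varepsilon^5m'\alpha\rho')$, which the factor $1-\varepsilon$ absorbs. The normal coordinate has modulus
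$$|v-p'|^2/2=O(\alpha^2W^{3/5})\le\alpha\rho'.$$

Since $\mu$ is carried by $\mathbb S$, summing over the tiles gives
$$\int_\Omega s^{2-n}d\mu\le(1+C\varepsilon)\,\Theta(W^{3/2})\int_{\Omega'}s^{2-n}\,ds\,dy\le(1+C\varepsilon)\,\Theta(W^{3/2})\,2\omega\rho^{n-1}.$$
This proves (10).

Set $W_{j+1}:=W_j^{2/3}$, and stop at the last index $J$ with $W_J\ge W_*$. The sum $\sum_{j\le J}W_j^{-1/10}$ is bounded by a constant. Therefore $\Theta(W_J)\le C$, with $W_*\le W_J\le W_*^2$.

**Step 3: unweighted dithers.** Now define $\Theta(W)$ using tubes of type $(\alpha W,\varepsilon_0^{-2},\varepsilon_0^{-2})$, and always apply (8) with $\varepsilon=\varepsilon_0$. Again $\Theta(W_0)\le C$.

Suppose that $W\ge W_*$ and $W^2\le W_0$, and let $\rho=\alpha W$. The set $\Omega$ lies within $O(\rho^2)$ of the arc
$$\{p\cos\varphi-\tau\sin\varphi:\ 0\le\varphi\le3\rho\}.$$
Tubes at scale $W^2$ have half-length $\varepsilon_0^{-2}\alpha$, and their other half-sides equal $\varepsilon_0^{-2}\rho^2$. Hence $O(\rho/\alpha)$ of them, centred on this arc and tangent to it, cover $\Omega$. It follows that $\mu(\Omega)\le C\rho^{2n-3}\Theta(W^2)$, and (8) gives $\Theta(W)\le C\,\Theta(W^2)$.

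Taking square roots of $W_0$ at most $\log_2\log W_0$ times, we reach $W_J\in[W_*,W_*^2]$ with $\Theta(W_J)\le C(\log(1/\alpha))^C$.

**Step 4: a heavy tube.** Let $|u(t_0)|=1$, so that $\dot u(t_0)\perp u(t_0)$. Bernstein's inequality [10] gives $|\dot u|\le2\pi N$ and $|\ddot u|\le(2\pi N)^2$. For $|t-t_0|\le\alpha/(2\pi N)$, the point $u(t)$ is therefore within $\alpha^2/2$ of a tangent segment of half-length $\alpha$ centred at $u(t_0)$. This arc lies in one tube $T$ at scale $W_J$, and $|T|\le C\alpha^{2n-3}$.

If $w\equiv1$, then $\mu(T)\ge\alpha/(\pi N)$. If $|u|\equiv1$, every $t_0$ is available, and averaging over $t_0$ gives one for which the same bound holds. In both cases
$$\frac{\alpha}{\pi N}\le C\alpha^{2n-3}\,\Theta(W_J),$$
which proves a) and b). ∎

## Appendix III: Proof of Proposition 1

In this appendix, constants may depend on $f$, $\mathcal B$ and $\varepsilon$.

We use the regularised maximum $M_\iota$ [11, Ch. I, Lemma 5.18]. It is the convolution of $\max(t_1,\dots,t_k)$ with a product of smooth even probability densities supported in $[-\iota,\iota]$. It is smooth and convex, its partial derivatives are non-negative with sum one, and $\max\le M_\iota\le\max+\iota$. An argument lying more than $2\iota$ below the largest can be deleted, and $M_\iota(t)=t$ for a single argument.

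**Step 1: a periodic profile.** Write $x=(y,z)$ with $z=x\cdot e$, and put $\lambda:=10^{-3}$. After multiplying $y$ by $2/(\lambda\eta)$, we may assume that
$$f(x)=\max_j\phi_j(z+v_j\cdot y),\qquad|v_j|\le\lambda/2.$$
Undoing this change multiplies eccentricities by at most $2/(\lambda\eta)$. It therefore suffices to obtain eccentricity at most $2$, with $x^\star=(0,-1)$.

At the price of an arbitrarily small error on $\mathcal B$, we may take each $\phi_j$ to be an increasing smooth diffeomorphism of $\mathbb R$. Then $s=f(x)$ solves
$$z-s+\max_j\{v_j\cdot y+\psi_j(s)\}=0,\qquad\psi_j(s):=s-\phi_j^{-1}(s),$$
and $\psi_j'<1$. Modify the $\psi_j$ outside a compact interval containing $f(\mathcal B)$ so that they are smooth, have a common period $T_0$, and satisfy $\psi_j'\le1-2c_0$ for some $c_0\in(0,1/4)$. Define
$$Q(y,\tau):=M_\iota\big(\lambda|y|-L,\ v_1\cdot y+\psi_1(\tau),\dots,v_J\cdot y+\psi_J(\tau)\big).$$
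Choose $L$ so large that the first argument can be deleted, for all $\tau$, near $y=0$ and on the projection of $\mathcal B$.

Then $Q$ is smooth, convex in $y$ and periodic in $\tau$, with $Q_\tau\le1-2c_0$. It equals $\lambda|y|-L$ for $|y|\ge R_0$, for some $R_0$. The solution $s=\tilde f(x)$ of $z-s+Q(y,s)=0$ is within $\iota/(2c_0)$ of $f$ on $\mathcal B$. Taking $\iota$ small, it suffices to make the quotient in (5) converge to $\tilde f$.

**Step 2: nested convex sets.** For small $\beta>0$, let $\ell(s):=\beta s^2/(1+s^2)$. Put $\tau(s):=(s-1/s)/\beta$ for $s>0$, so that $\tau'=1/\ell$, and $\tau(s):=0$ for $s<0$. Define
$$P(y,s):=\ell(s)\,Q\big(y/\ell(s),\tau(s)\big),\qquad P(y,0):=\lambda|y|.$$
For $|y|\ge R_0\ell(s)$ we have $P=\lambda|y|-L\ell(s)$. Thus $P$ is continuous, convex in $y$, and smooth away from $(0,0)$. For $s\ne0$,
$$P_s=\ell'\,(Q-y\cdot\nabla_yQ)+\mathbf 1_{s>0}\,Q_\tau,$$
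where $Q_\tau$ and the bounded function $Q-y\cdot\nabla_yQ$ are evaluated at $(y/\ell,\tau)$. Fix $\beta$ so small that
$$\big|P-\lambda|y|\big|\le\lambda,\qquad P_s\le1-c_0,\qquad|P_s|\le\lambda\ \text{ for }s<0.$$
Differentiating separately in the regions $|y|\le R_0\ell$ and $|y|\ge R_0\ell$ gives, near the origin,
$$|D^kP|\le C_k(|y|+s^2)^{1-k},\qquad k\ge1.\tag{11}$$

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-0.4]$, $\chi=1$ on $[-0.3,\infty)$ and $0\le\chi'\le20$. With $r:=|x-x^\star|$, define
$$\Phi(x,s):=\frac{r^2-1}2-s+\chi(s)\,M_{\lambda/10}\big(P(y,s),\,-\lambda(z+1)\big).$$
The function $\Phi(x,s)-|x|^2/2$ is convex in $x$. The regularised maximum has modulus at most $\lambda(r+2)$.

For $s\ge-0.3$, the function $\Phi(x,\cdot)$ decreases at rate at least $c_0$. At a zero with $s<0$ we have $r\le2$, so $\Phi_s\le-1+81\lambda$. Also $\Phi\to\mp\infty$ as $s\to\pm\infty$. Hence $\Phi(x,\cdot)$ has exactly one zero $g(x)$. The function $g$ is continuous and radially unbounded, and
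$$\{g\le s\}=\{\Phi(\cdot,s)\le0\},\qquad\Big|g-\frac{r^2-1}2\Big|\le\lambda(r+2).\tag{12}$$

By the implicit function theorem, $g$ is smooth except possibly where $y=0$ and $g=0$. There are two such points. One has $z<-3/2$; near it the argument $P$ can be deleted, so $g$ is smooth there too. The other is the origin, and near $(x,s)=(0,0)$,
$$\Phi=z+|x|^2/2-s+P(y,s).\tag{13}$$
Near the origin, $|g(x)|\le|\Phi(x,0)|/c_0\le C|x|$. Moreover, (13) gives $|x|\le C(|y|+|g|)$, hence $|x|^2\le C(|y|+g^2)$. By (11), and by compactness away from the origin,
$$|D^k\Phi(x,g(x))|\le C_k|x|^{2-2k}\qquad(0<|x|\le0.1,\ k\ge1).\tag{14}$$
Implicit differentiation shows that each derivative of $g$ is bounded near the origin by a power of $1/|x|$.

**Step 3: removing the singularity.** Let $\Psi(t):=\exp(-\log^2(1+1/t))$, with $\Psi(0):=0$. This function is smooth and increasing on $[0,\infty)$, and all its derivatives vanish at $0$. Put
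$$H(s,b):=s\,\Psi(s^2+b^2).$$
With $\varrho:=(s^2+b^2)^{1/2}$, $\Lambda:=1+\log(1+\varrho^{-2})$ and $\Psi=\Psi(\varrho^2)$, differentiation in $(s,b)$ gives
$$H_s\ge\Psi,\qquad|DH|\le C\Lambda\Psi,\qquad|D^2H|\le C\Lambda^2\Psi/\varrho,\qquad|D\log\Psi|\le C\Lambda/\varrho.\tag{15}$$
Each level curve of $H$ is a graph $s=\Gamma(b)$. For $0<b\le1$, uniformly in the level,
$$|\Gamma'|\le C\Lambda\le Cb^{-1/4},\qquad|\Gamma''|\le C\Lambda^4/\varrho\le Cb^{-5/4}.\tag{16}$$

Choose a smooth $q:\mathbb R^n\to[0,1]$ that equals $|x|^4$ near $0$, is positive elsewhere, and equals $1$ for $|x|\ge0.1$. For small $\beta_1>0$, define
$$h(x):=H\big(g(x),\,\beta_1q(x)\big).$$
This function is radially unbounded. Since $H$ vanishes to infinite order at $(0,0)$, the bounds on $g$ show that $h$ is $C^\infty$ and that all its derivatives vanish at the origin.

**Step 4: quasi-convexity and eccentricity.** Fix $x_0\ne0$, and let $\Gamma$ describe the level $H=h(x_0)$. Put $S(x):=\Gamma(\beta_1q(x))$ and $G(x):=\Phi(x,S(x))$. Near $x_0$, both $h-h(x_0)$ and $G$ are positive smooth multiples of $g-S$.

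The derivatives of $S$ vanish for $|x|\ge0.1$. For $0<|x|<0.1$, (16) gives
$$|\nabla S|\le C\beta_1^{3/4}|x|^2,\qquad|\nabla^2S|\le C\beta_1^{3/4}|x|.$$
Together with (14), this yields $\nabla^2G(x_0)\ge(1-C\beta_1^{3/4})I$. Fix $\beta_1$ so small that this is positive definite for all $x_0\ne0$. Then, for every direction $v\neq0$,
$$\partial_vh(x_0)=0\quad\Longrightarrow\quad\partial_v^2h(x_0)>0.\tag{17}$$

By (17), the maximum of $h$ on a segment cannot be attained at an interior point $x_0\ne0$. If it were attained at the interior point $0$, both endpoints would satisfy $g\le0$, hence $\Phi(\cdot,0)\le0$. Strict convexity would give $\Phi(0,0)<0$, which is false. Thus $h$ is strictly quasi-convex.

By (17), every non-zero critical point is a strict local minimiser, hence the global one. Near $x^\star$ the cost is an increasing function of $r$, so that minimiser is $x^\star$. This proves a).

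Now let $h(x_1)=h(x_2)$, and write $r_i:=|x_i-x^\star|$. Integrating (16) gives $|g(x_1)-g(x_2)|\le C\beta_1^{3/4}$, which is at most $\lambda$ for small $\beta_1$. By (12), $g>-0.1$ on $\{|x|<0.1\}$. If one of the values $g(x_i)$ is at most $-0.4$, then $q=1$ at both points, so the two values coincide and $r_1=r_2$. Otherwise both exceed $-0.4$, and (12) gives $r_i\ge0.4$ and then $r_1\le2r_2$. The eccentricity is therefore at most $2$.

**Step 5: copies of the trap.** Define $s_j>0$ by $\tau(s_j)=-jT_0$. Then $s_j\sim1/(\beta jT_0)$, so $\ell(s_{j+1})/\ell(s_j)\to1$. Given a small $\delta$, choose $j$ with $\ell(s_{j+1})<\delta\le\ell(s_j)$. Let $p_\delta:=(0,z_j)$, where $z_j>0$ solves $z_j+z_j^2/2=s_j$.

As $\delta\to0$, the number $s_j$ is of order $\sqrt\delta$. Locally uniformly in $s$,
$$\ell(s_j+\delta s)/\delta\to1,\qquad\tau(s_j+\delta s)+jT_0\to s.$$
By (13), locally uniformly,
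$$\delta^{-1}\Phi(p_\delta+\delta\xi,\,s_j+\delta s)\to\xi_z-s+Q(\xi_y,s).$$
Monotonicity in $s$ then gives $g(p_\delta+\delta\xi)=s_j+\delta\tilde f(\xi)+o(\delta)$, uniformly on $\mathcal B$. Also $q(p_\delta+\delta\xi)=O(\delta^2)$.

Set $A_\delta:=H(s_j,0)$ and $B_\delta:=\delta H_s(s_j,0)$. Both are $o(\delta)$. Expand $H$ at $(s_j,0)$, where $H_b=0$. By (15), the remainder is
$$O\big(\delta^2\,\Psi(s_j^2)\,(\log s_j)^2/s_j\big)=o(B_\delta).$$
Hence $(h(p_\delta+\delta\xi)-A_\delta)/B_\delta\to\tilde f(\xi)$ uniformly on $\mathcal B$, which proves b). ∎

## Appendix IV: Proof of Theorem 1

Put $\eta:=4000/\kappa$ and $\alpha:=25n^2\eta$. Since $N\ge1$, choosing $c$ small in the theorem forces $\kappa$ to be so large that $\alpha\le\alpha_0$. If there were no $\eta$-trap, Lemmas 1 and 2 would contradict the bound on $N$. So there is an $\eta$-trap $(f,\mathcal D)$.

For each $\xi\in\mathcal D$, the point $\xi-tF_f(\xi)$ is interior to $\mathcal D$ for all small $t>0$. By compactness and convexity, there are $t_0,\varepsilon>0$ such that
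$$\xi-t\big(F_f(\xi)+v\big)\in\mathcal D\qquad\forall\,\xi\in\mathcal D,\ 0\le t\le t_0,\ |v|\le3\varepsilon.\tag{18}$$

Apply Proposition 1 with this $\varepsilon$ and a ball $\mathcal B\supset\mathcal D+2\mathbb B$. Replace the resulting cost by $x\mapsto h(x/R)$, with $R$ large. This preserves the eccentricity and gives $|x^\star|=R$. For every $\delta\in(0,1]$, the new cost satisfies
$$h(p+\delta\xi)=A+Bf_\delta(\xi),\qquad|f_\delta-f|\le\varepsilon\ \text{ on }\mathcal B,$$
where $p:=Rp_{\delta/R}$, $A:=A_{\delta/R}$ and $B:=B_{\delta/R}$. As $R\to\infty$, the quantities $p/R$, $A/\delta$ and $B/\delta$ tend to zero uniformly in $\delta\in(0,1]$.

In the variable $\xi:=(x-p)/\delta$, system (1) reads
$$\dot\xi=-\frac{\gamma B}\delta f_\delta(\xi+u)\,wu-\frac{\gamma A}\delta\,wu.$$
Let $\xi(0)\in\mathcal D$ and $\gamma\le1$. For large $R$, the displacement of $\xi$ over one period is uniformly small. In particular $\xi+u$ stays in $\mathcal B$, and $|f(\xi(t)+u)-f(\xi(0)+u)|\le\varepsilon$. The last term of the equation integrates to zero. Therefore
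$$\xi(1)=\xi(0)-\frac{\gamma B}\delta\big(F_f(\xi(0))+v\big),\qquad|v|\le2\varepsilon.$$
By (18), $\xi(1)\in\mathcal D$. By induction, $\xi(t)\in\mathcal D+\mathbb B$ for all $t\ge0$.

For (2), put $\zeta:=(\bar y-A)/B$. Then
$$\dot\xi=-\frac{\gamma B}\delta\big(f_\delta(\xi+u)-\zeta\big)wu,\qquad\dot\zeta=\gamma\big(f_\delta(\xi+u)-\zeta\big).$$
Let $K:=\max_{\mathcal B}|f|+\varepsilon$. The bound $|\zeta|\le K$ is preserved while $\xi+u\in\mathcal B$, and $\zeta$ varies by at most $2K\gamma$ per period. Hence $|\int_0^1\zeta wu\,dt|\le2K\gamma$. The preceding argument applies with $|v|\le3\varepsilon$ whenever $\gamma\le\gamma_0:=\min\{1,\varepsilon/(2K)\}$.

In both cases $|x(t)|\le R/3$ for all $t\ge0$, provided $R$ is large. The theorem follows with $r:=2R/3$. ∎

## Appendix V: Proof of Lemma 3

Let $r:=|x-x^\star|\ge8\kappa\delta$, $e:=(x-x^\star)/r$, $\alpha:=1/(4\kappa)$ and $f(\xi):=h(x+\delta\xi)$. We first show that
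$$f(\xi')>f(\xi)\qquad\text{if }\xi,\xi'\in\mathbb B\text{ and }0\ne\xi'-\xi\in\mathcal C_\alpha(e).\tag{19}$$
Write $\xi'-\xi=ta$ with $|a-e|\le\alpha$, and let $x':=x+\delta\xi'$. Then
$$|x'-ra-x^\star|\le\delta+\alpha r\le|x'-x^\star|/\kappa.$$
Since $h$ increases along rays from $x^\star$, Assumption 2 gives $h(x'-ra)\le h(x')$. As $0<\delta t<r$, the point $x+\delta\xi$ lies strictly between $x'$ and $x'-ra$. Strict quasi-convexity proves (19).

Let the dither be $d$-uniform. Put $G:=f\circ X$ and $F:=\bar F_\delta(x)=\int GV\,d\sigma$. By (6) and Assumption 3, $\int V\,d\sigma=0$. For a unit vector $a$, let $R_a$ be the reflection in $a^\perp$, and define
$$\Delta(a):=\int|G-G\circ R_a|\,d\sigma,\qquad E(a):=\int|G-G\circ R_a|\,|a\cdot z|\,d\sigma.$$
Let $\Delta$ be the supremum of $\Delta(a)$ over $\angle(a,e)\le\alpha/4$. Let $E$ be the supremum of $E(a)$ over $\angle(a,e)\le\alpha/2$.

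**Step 1: the oscillation of $G$.** The quantity $\|G-G\circ O\|_{L^1(\sigma)}$ is subadditive under products of orthogonal matrices $O$. If $\angle(b,e)=\varphi$, then $R_b=(R_aR_e)^kR_e$, where $a$ lies at angle $\varphi/k$ from $e$ towards $b$. Hence
$$\Delta(b)\le(2\lceil4\varphi/\alpha\rceil+1)\Delta.$$
Every orthogonal matrix is a product of at most $n$ reflections. Averaging over the orthogonal group, with $\bar G$ the mean of $G$, gives
$$\|G-\bar G\|_{L^1(\sigma)}\le C\Delta/\alpha.\tag{20}$$

**Step 2: pairing by reflection.** Let $\angle(a,e)\le\alpha/2$, so that $\Delta(a)\le5\Delta$. If $a\cdot z\ge2d/\alpha$, then $X(z)-X(R_az)$ is a non-zero element of $\mathcal C_\alpha(e)$. By (19),
$$\big(G(z)-G(R_az)\big)(a\cdot z)>0\qquad\text{whenever }|a\cdot z|\ge2d/\alpha.$$
In particular $\Delta>0$ if $2d<\alpha$. We also have the identity
$$a\cdot F=\frac12\int(G-G\circ R_a)(a\cdot z)\,d\sigma+\int(G-\bar G)\,a\cdot(V-z)\,d\sigma.$$
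Combining these facts with (20) yields
$$a\cdot F\ge\tfrac12E(a)-Cd\,\Delta/\alpha.\tag{21}$$

**Step 3: $E\ge c\alpha\Delta$.** Let $\angle(a,e)\le\alpha/4$, and complete $a$ to an orthonormal basis $a,b_2,\dots,b_n$. Put
$$a_i^\pm:=a\cos(\alpha/4)\pm b_i\sin(\alpha/4),\qquad\zeta:=\frac{\alpha}{20\sqrt n}.$$
Since $R_aa_i^+=-a_i^-$, we have $R_a=R_{a_i^-}R_aR_{a_i^+}$.

Suppose that $|a\cdot z|<\zeta$. Then $|b_i\cdot z|\ge1/\sqrt n$ for some $i$. Set $z_1:=R_{a_i^+}z$ and $z_2:=R_az_1$. We find
$$|a_i^-\cdot z_2|=|a_i^+\cdot z|\ge3\zeta,\qquad|a\cdot z_1|=\big|a\cdot z-2\cos(\alpha/4)\,a_i^+\cdot z\big|\ge\zeta.$$
Thus the passage from $z$ to $R_az$ splits into three reflections, each applied to a point at distance at least $\zeta$ from its mirror. Points with $|a\cdot z|\ge\zeta$ need no splitting. The triangle inequality and the invariance of $\sigma$ give
$$\zeta\Delta(a)\le E(a)+\sum_{i=2}^n\big(E(a_i^+)+E(a)+E(a_i^-)\big)\le3nE.$$
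Taking the supremum over $a$ proves the claim.

**Step 4: conclusion.** Choose $a$ with $\angle(a,e)\le\alpha/2$ and $E(a)\ge E/2$. Let $a':=2(a\cdot e)e-a$, which makes the same angle with $e$. Adding (21) for $a$ and $a'$ gives
$$2(a\cdot e)\,e\cdot F\ge(c\alpha-Cd/\alpha)\,\Delta.$$
This is positive when $d$ is a sufficiently small multiple of $\alpha^2$. The stability claim follows by using $|x_a-x^\star|^2$ as a Lyapunov function. ∎

## Appendix VI: Proofs of Lemma 4 and Theorem 2

Say that a probability measure is *$d$-close* to $\sigma$ if the two admit a coupling supported on pairs at distance at most $d$. Such a measure is the image of $\sigma$ under a map $X$ with $|X(z)-z|\le2d$. Indeed, partition $\mathbb S$ into cells of diameter at most $d$, and map the atomless measure on each cell onto the mass coupled with it. It suffices to prove Lemma 4 for small $d$, with $O(d)$-uniform in place of $d$-uniform.

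**Spherical dithers.** Let $\Xi:(\mathbb R/\mathbb Z)^{n-1}\to\mathbb S$ be the spherical coordinate map, let $L:=\lceil1/d\rceil$, and set
$$u(t):=\Xi(t,Lt,\dots,L^{n-2}t).$$
This is a trigonometric polynomial of degree at most $2L^{n-2}$. By prescribing the first $n-1$ digits of $t$ in base $L$, we see that it passes within $O(d)$ of every point of $\mathbb S$.

Choose finitely many distinct points $u(t_j)$ whose Voronoi cells in $\mathbb S$ have diameter $O(d)$. Let $w_0$ be a periodic sum of narrow continuous non-negative bumps, where the bump at $t_j$ has integral equal to the $\sigma$-measure of the $j$-th cell. The image $\mu_0$ of $w_0\,dt$ is $O(d)$-close to $\sigma$. Let $X$ be the corresponding map.

Let $\mathcal P$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most two. In an $L^2(\sigma)$-orthonormal basis of $\mathcal P$, the Gram matrix for $\mu_0$ is $I+O(d)$. Hence there is $Y\in\mathcal P$ with $\max|Y|=O(d)$ and
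$$\int(1+Y)P\,d\mu_0=\int P\,d\sigma\qquad\forall\,P\in\mathcal P.$$
The weight $w:=(1+Y(u))w_0$ is non-negative, has mean one, and satisfies Assumption 3. Identity (6) holds with $V:=(1+Y(X))X$.

**Unweighted dithers for even $n$.** Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. The quotient of $\mathbb S$ by $z\mapsto e^{i\varphi}z$ is a complex projective space of real dimension $n-2$, and $\sigma$ projects to its normalised volume. Take a maximal $d$-separated subset of this space. Its Voronoi cells have radius at most $d$ and measure at least $cd^{n-2}$. The graph joining points at distance at most $2d$ is connected and has bounded degree.

Choose a spanning tree of this graph, and lift its vertices to $\mathbb S$ so that neighbours remain within $2d$. Follow a closed walk that traverses each edge twice. Divide the measure of each cell equally among the visits to its vertex, and spend that much time moving along $\mathbb S$ to the next vertex. This defines a 1-periodic curve $v$ with Lipschitz constant $O(d^{3-n})$. For independent uniform $t$ and $\varphi$, the law of $e^{i\varphi}v(t)$ is $O(d)$-close to $\sigma$.

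Let $M:=\lceil d^{2-n}\rceil$. By Jackson's theorem [10], a 1-periodic function with Lipschitz constant $K$ is within $CK/M$ of a trigonometric polynomial of degree at most $M$. Let $v_M$ be such an approximation of $v$, so that the error is $O(d)$. Put
$$u_0(t):=e^{2\pi iMt}v_M(t).$$
On each interval of length $1/M$, the phase makes one full turn while $v$ moves by $O(d)$. The law of $u_0$ is therefore $O(d)$-close to $\sigma$.

Consequently its mean is $O(d)$, its covariance is $I/n+O(d)$, and $\max|u_0|=1+O(d)$. An affine map within $O(d)$ of the identity turns $u_0$ into a dither $u$ with $\max|u|=1$ that satisfies Assumption 3 for $w\equiv1$. Its degree is at most $2M$, and (6) holds with $V=X$. This proves Lemma 4. ∎

**Proof of Theorem 2.** Take the dither of Lemma 4 with $d=c\kappa^{-2}$, as required by Lemma 3. Below, constants may depend on $h$, $\delta$, $r_0$ and the dither, but not on $\gamma$.

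Let $r_1:=r_0+9\kappa\delta$. While $|x-x^\star|\le r_1$, the filter state is bounded uniformly in $\gamma$, and all states move by $O(\gamma)$ per period. Since $\int_0^1wu\,dt=0$, both schemes satisfy, at integer times,
$$x(k+1)=x(k)-\gamma\bar F_\delta(x(k))+O(\gamma^2).$$
By Lemma 3 and compactness, $(x-x^\star)\cdot\bar F_\delta(x)\ge c_1>0$ on the annulus $8\kappa\delta\le|x-x^\star|\le r_1$. For small $\gamma$, the quantity $|x(k)-x^\star|^2$ therefore falls by at least $c_1\gamma$ in every period that starts in this annulus.

It follows that the trajectory stays within distance $r_1$ of $x^\star$ and reaches the ball of radius $8\kappa\delta$ within $r_0^2/(c_1\gamma)+1$ periods. From then on, $|x(t)-x^\star|\le8\kappa\delta+O(\gamma)\le9\kappa\delta$. ∎
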